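# The Optimization Landscape of Importance-Weighted Variational Inference for Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance-weighted variational inference maximizes a lower bound built from $N$ importance samples. The noise of its gradient estimators has been studied in detail, but little is known about where the gradient leads. For log-concave posteriors and Gaussian approximations, it leads to the global maximum when $N=1$, by a concavity argument that breaks down when $N\ge2$. In this paper, we describe the landscape for finite $N$ and every tempering parameter $\alpha\in[0,1)$. We prove that the bound is always concave in the variational mean. For centrally symmetric posteriors, it is also geodesically concave in the covariance when the mean is at the center. Every stationary point is then a global maximizer, and score-function gradient ascent approaches the maximum in a number of iterations polynomial in the dimension and in $\log N$. Without symmetry, we construct strongly log-concave posteriors for which importance weighting creates spurious local maxima. We show that these require weight degeneracy: a stationary point is globally optimal as soon as the normalized average of $N-1$ weights has inverse second moment at most $2$.

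**Keywords:** Importance-Weighted Auto-Encoder · REINFORCE gradient estimators · Log-concavity · Geodesic concavity · Global convergence

## 1 Introduction

Variational inference (VI) replaces posterior sampling by an optimization problem, so its usefulness depends on whether that problem can be solved. There is a satisfactory theory when the posterior is log-concave and the approximation is Gaussian. The evidence lower bound (ELBO) is then concave in the mean and the Cholesky factor (Challis and Barber, 2013; Titsias and Lázaro-Gredilla, 2014). Convexity of this kind underlies the global convergence guarantees of Lambert et al. (2022), Domke et al. (2023) and Kim et al. (2023).

The importance-weighted auto-encoder (IWAE) bound (Burda et al., 2016) and its tempered version, the VR-IWAE bound (Daudel et al., 2023), tighten the ELBO by using $N$ samples. Much of their theory concerns the signal-to-noise ratio (SNR) of gradient estimators (Rainforth et al., 2018; Tucker et al., 2019; Daudel and Roueff, 2024). Building on Mnih and Rezende (2016) and Liévin et al. (2020), Daudel, Tran and Zhang (2026) construct score-function estimators whose SNR grows as $\sqrt N$ and whose variance vanishes at the posterior. They point out that a good SNR does not by itself make optimization efficient, and they recommend tempering when the weights degenerate.

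What happens when these gradients are followed is much less clear. Surendran et al. (2025) prove rates of convergence to stationarity. Chérief-Abdellatif et al. (2025) study the statistical properties of exact maximizers. Jiang et al. (2026) observe that the IWAE bound lacks the decomposition into potential and entropy on which ELBO theory relies. To our knowledge, no concavity or global convergence result has been available for general log-concave posteriors at a finite $N\ge2$.

This work supplies such results and identifies where they fail. Section 2 fixes the setting. In Section 3.1 we write the VR-IWAE bound as an average of quantiles in which $N$ only affects the averaging weights. We deduce that the bound is concave in the mean for all $(N,\alpha)$, with a strong concavity constant that is sharp up to a factor $3$ (Theorem 1). For symmetric posteriors, we prove geodesic concavity in the covariance and rule out spurious stationary points (Theorem 2).

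Section 3.2 removes the symmetry. Spurious local maxima can then occur for every $\alpha$, in contrast with the ELBO (Theorem 3). However, the mean learning signal of the score-function estimator gives a global upper bound on the objective. This leads to an explicit certificate of global optimality, which can fail only when the weights are degenerate (Theorem 4). Section 3.3 proves global convergence rates for the estimator of Daudel, Tran and Zhang (Theorem 5), and Section 4 concludes. All proofs are in the appendix.

## 2 Background

Fix an observation $x$ and write the model as $p(x,z)=e^{-V(z)}$, $z\in\mathbb R^d$. We assume throughout:

**(A1)** $V:\mathbb R^d\to\mathbb R$ is convex, $\int e^{-V}<\infty$, and $V(z)\le Ce^{C|z|}$ for some $C$.

In particular, $V$ is bounded below. This covers logistic, probit and Poisson regression with Gaussian or Laplace priors. The variational density is $q_\phi=\mathcal N(\mu,\Sigma)$ with $\phi=(\mu,\Sigma)\in\Phi=\mathbb R^d\times\mathcal S$. Here $\mathcal S$ is either the set of all positive definite matrices or the set of diagonal ones (mean-field VI). All results hold for both choices.

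Let $\alpha\in[0,1)$, $\beta=1-\alpha$, $w_\phi=p(x,\cdot)/q_\phi$ and $\Lambda_\phi=\log w_\phi$. With $z_1,\dots,z_N$ i.i.d. from $q_\phi$, the VR-IWAE bound is
$$
\ell_N(\phi)=\frac1\beta\,\mathbb E\log\Big(\frac1N\sum_{i=1}^Nw_\phi(z_i)^\beta\Big).\tag{1}
$$
It is the IWAE bound when $\alpha=0$ and the ELBO when $N=1$. It is smooth in $\phi$ by dominated convergence, and it attains its maximum (Lemma 7).

Write $W_i=w_\phi(z_i)^\beta/\sum_jw_\phi(z_j)^\beta$. For $N\ge2$, the unbiased VIMCO-zvAM($\alpha$) gradient estimator of Daudel, Tran and Zhang (2026) simplifies to
$$
\sum_{i=1}^Nc_i\nabla_\phi\log q_\phi(z_i),\qquad c_i=\psi(W_i)-\psi(1/N),\qquad\psi(W)=-\frac1\beta\log(1-W)-W.\tag{2}
$$

We give $\Phi$ the product of the Euclidean metric on $\mathbb R^d$ and the affine-invariant metric on $\mathcal S$. The geodesics starting from $\phi$ are
$$
\phi_t=\big(\mu+t\Sigma^{1/2}m,\ \Sigma^{1/2}e^{tA}\Sigma^{1/2}\big),\tag{3}
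$$
where $m\in\mathbb R^d$ and $A$ is symmetric (diagonal in the mean-field case). The covariance moves at speed $\|A\|_F$, and any two points are joined by such a curve.

When $N=1$, substituting $z=\mu+\Sigma^{1/2}\varepsilon$ makes the integrand of (1) concave in $\mu$ for each $\varepsilon$. When $N\ge2$, the integrand is the logarithm of a mixture of $N$ translates of $e^{-\beta V}$, which can have several modes. Any concavity must therefore come from the expectation.

## 3 The Landscape of the VR-IWAE Bound

### 3.1 Concavity for Every Number of Samples

For a positive function $S$ on $\mathbb R$, define
$$
M_S(\phi,y)=\int q_\phi(z)\,S\big(\Lambda_\phi(z)-y\big)\,dz .
$$
We write $M$ for $M_S$ when $S(r)=S_\beta(r):=1-\exp(-e^{\beta r})$. The function $M(\phi,\cdot)$ decreases continuously and strictly from $1$ to $0$. For $u\in(0,1)$, let $y_\phi(u)$ be the solution of $M(\phi,y)=u$.

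**Lemma 1.** *With $\gamma_E$ denoting Euler's constant,*
$$
\ell_N(\phi)=\int_0^1y_\phi(u)\,N(1-u)^{N-1}\,du-\frac{\gamma_E+\log N}{\beta}.\tag{4}
$$

The proof, in Appendix A.1, uses the classical Gumbel-max identity (see, e.g., Hazan and Jaakkola, 2012). Since $y_\phi(u)$ does not depend on $N$, concavity of these quantiles gives concavity of all the bounds at once. The hypograph of $\phi\mapsto y_\phi(u)$ is the set $\{M\ge u\}$. As in Prékopa's treatment of chance constraints, it therefore suffices to show that $M$ is log-concave jointly in the parameter and in $y$.

**Theorem 1.** *For all $N\ge1$, $\alpha\in[0,1)$ and $\Sigma\in\mathcal S$, the function $\mu\mapsto\ell_N(\mu,\Sigma)$ is concave. If moreover $V(z)-\frac\lambda2z^\top\Sigma^{-1}z$ is convex for some $\lambda\in(0,1]$, then*
$$
\nabla^2_\mu\ell_N(\mu,\Sigma)\preceq-\lambda\Big(\alpha+\frac{1-\alpha}{2N+1}\Big)\Sigma^{-1}\qquad\text{for all }\mu.\tag{5}
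$$

Appendix A.4 contains the proof. No moment condition on the weights is needed, and $q_\phi$ may be arbitrarily far from the posterior. When the posterior is $\mathcal N(0,\Sigma)$, a second-order expansion of (1) gives the Hessian $-(\alpha+(1-\alpha)/N)\Sigma^{-1}$ at $\mu=0$. The dependence of (5) on $(N,\alpha)$ is thus sharp up to a factor $3$.

The covariance is harder, because $\log q_\phi(z)$ is not jointly concave in $(z,t)$ along (3). We call a smooth function $S:\mathbb R\to(0,\infty)$ *admissible* if $S(r)\le C(1+r_+)$ for some $C$, and
$$
\theta:=S'/S\ \text{ takes values in }(0,1),\qquad\kappa:=-\theta'\ \text{ is nonnegative and bounded}.
$$
The function $S_\beta$ is admissible, since for it $\theta(r)=\beta E/(e^E-1)$ with $E=e^{\beta r}$.

**Proposition 1.** *Let $S$ be admissible and $F=\log M_S$. Then $F$ is $C^2$ and $1+\partial_yF>0$. For every geodesic (3) and all $y,b\in\mathbb R$,*
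$$
\frac{d^2}{dt^2}F(\phi_t,y+tb)\Big|_{t=0}\le\frac{|A\,\Sigma^{1/2}\nabla_\mu F(\phi,y)|^2}{2\,(1+\partial_yF(\phi,y))}.\tag{6}
$$

The proof is in Appendices A.2 and A.3. It follows the $L^2$ method that Cordero-Erausquin, Fradelizi and Maurey (2004) used for the Gaussian (B)-theorem. The measure $q_\phi S(\Lambda_\phi-y)$ has non-constant curvature, so we need a weighted Poincaré inequality, as Cordero-Erausquin and Rotem (2023) did for rotationally invariant measures. Our weight depends on the log importance weight rather than on $|z|$, and requires a different argument.

The right-hand side of (6) vanishes at a center of symmetry, which motivates the next assumption.

**(A2)** There is $\mu_\star\in\mathbb R^d$ such that $V(\mu_\star+z)=V(\mu_\star-z)$ for all $z$.

**Theorem 2.** *Assume (A2). For all $N\ge1$ and $\alpha\in[0,1)$:*

1. *$\ell_N(\mu,\Sigma)\le\ell_N(\mu_\star,\Sigma)$ for all $(\mu,\Sigma)\in\Phi$.*
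2. *$\Sigma\mapsto\ell_N(\mu_\star,\Sigma)$ is geodesically concave.*
3. *Every stationary point of $\ell_N$ on $\Phi$ is a global maximizer.*

See Appendix A.5 for the proof. Part 2 is a finite-sample form of the (B)-theorem, whose functional version corresponds to the limit $N\to\infty$ with $\alpha>0$. The use of the (B)-theorem to study optimal positions of convex bodies appears in Bobkov (2011). Part 1 is the importance-weighted counterpart of the mean recovery results of Margossian and Saul (2025).

**Remark 1.** The proofs give two extensions.

*Model parameters.* The concavity in Theorem 1 holds jointly in $(\vartheta,\mu)$ when $p_\vartheta(x,z)$ is log-concave in $(\vartheta,z)$. It also holds for any location family with a positive log-concave density and integrable log-weights.

*Estimated likelihoods.* Suppose the weights are multiplied by i.i.d. noises $\xi_i$, whose law does not depend on $(z,\phi)$ and whose logarithm has a log-concave density. Then $S_\beta$ is replaced by $r\mapsto\mathbb E\,S_\beta(r+\log\xi)$, which is admissible by Lemma 4. Concavity in the mean and Theorem 2 remain valid. This includes the usual Gaussian model for the error of an estimated log-likelihood.

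### 3.2 Posteriors without Symmetry

The ELBO has no spurious stationary point under (A1) alone, so one might expect (A2) to be unnecessary. The next result shows that it cannot be dropped.

**Theorem 3.** *For every $\alpha\in[0,1)$ there are $d$ and $N_0$ with the following property. For every $N\ge N_0$, there is a strongly convex $V$ on $\mathbb R^d$ with Lipschitz gradient such that $\ell_N$ has a local maximizer that is not a global maximizer.*

The construction is in Appendix B.1. The posterior decays steeply outside a truncated cone. The rare event that all $N$ samples miss the cone then acts as a constraint on the mass that $q_\phi$ gives to it. A Gaussian can meet this constraint by shrinking, or by stretching toward the wide end of the cone, and a barrier separates the two options.

To determine when this can happen, we return to the estimator (2). Its learning signal is $-\beta^{-1}\log(1-W_i)$. For $N\ge2$, let $h_\phi(r)$ be $N$ times the mean signal of a sample with log-weight $r$:
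$$
h_\phi(r)=\frac N\beta\,\mathbb E\log\Big(1+\frac{e^{\beta r}}{Z}\Big),\qquad Z=\sum_{j=2}^Nw_\phi(z_j)^\beta .
$$
We also introduce the following measure of weight degeneracy:
$$
\mathcal R_n(\phi)=\mathbb E\bigg[\Big(\frac1n\sum_{j=1}^n\frac{w_\phi(z_j)^\beta}{\mathbb E\,w_\phi(z_1)^\beta}\Big)^{-2}\bigg]\in[1,\infty].
$$

**Theorem 4.** *Let $N\ge2$ and $\alpha\in[0,1)$, and let $\phi$ be a stationary point of $\ell_N$. If $h_\phi$ is log-concave, then $\phi$ is a global maximizer of $\ell_N$ on $\Phi$. This is the case whenever*
$$
\mathcal R_{N-1}(\phi)\le2.\tag{7}
$$

The proof is given in Appendix B.2. Condition (7) is a quantitative form of the inverse moment assumption used by Daudel and Roueff (2024) and Daudel, Tran and Zhang (2026). It involves the weights at the single point $\phi$ and allows them to have infinite variance. Its conclusion is exact optimality against all competitors, however degenerate their weights are.

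**Corollary 1.** *Assume $V(z)\le C(1+|z|^2)$ and let $\mathcal K\subset\Phi$ be compact. There are $N_0$ and $\alpha_0<1$ such that the following holds for $N\ge2$. If $N\ge N_0$ or $\alpha\ge\alpha_0$, then every stationary point of $\ell_N$ in $\mathcal K$ is a global maximizer on $\Phi$.*

This is proved in Appendix B.3. For a fixed $\alpha>0$, Jensen's inequality and Lemma 7 place all the sets $\{\ell_N\ge\ell_1(\phi_0)\}$, $N\ge1$, in one compact set. Hence, for large $N$, every stationary point that improves on a given initialization $\phi_0$ is globally optimal.

### 3.3 Global Convergence of Score-Function Gradient Ascent

Fix $R\ge2$ and let $\mathcal D=\{\phi\in\Phi:|\mu|\le R\sqrt d,\ R^{-1}I\preceq\Sigma\preceq RI\}$. Start from any $\phi_1\in\mathcal D$. At step $k$, draw i.i.d. standard Gaussian vectors $\varepsilon_i$, set $z_i=\mu_k+\Sigma_k^{1/2}\varepsilon_i$, and compute the $c_i$ in (2). The two components of the estimator are
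$$
g_k=\Sigma_k^{-1/2}\sum_ic_i\varepsilon_i,\qquad H_k=\frac12\sum_ic_i(\varepsilon_i\varepsilon_i^\top-I),
$$
where only the diagonal of $H_k$ is kept in the mean-field case. With $\Pi$ the metric projection onto $\mathcal D$, the update is
$$
\phi_{k+1}=\Pi\big(\mu_k+\eta g_k,\ \Sigma_k^{1/2}e^{\eta H_k}\Sigma_k^{1/2}\big).
$$
The algorithm only evaluates $V$, and it does not know $\mu_\star$.

**(A3)** $\nabla V$ is $R$-Lipschitz and $|\nabla V(0)|\le R\sqrt d$.

**Theorem 5.** *Assume (A3). Let $N\ge2$, $\alpha\in[0,1)$, $\bar d=d+\log N$ and $\eta=\bar d^{-2}T^{-1/2}$. There is a constant $C_R$, depending only on $R$, such that:*

1. *If the covariance is held fixed at $\Sigma_1$, then*
$$
\max_{|\mu|\le R\sqrt d}\ell_N(\mu,\Sigma_1)-\frac1T\sum_{k=1}^T\mathbb E\,\ell_N(\phi_k)\le\frac{C_R\,\bar d^{\,3}}{T^{1/2}}.
$$
2. *If both parameters are updated, (A2) holds, $\mathcal D$ contains a global maximizer $(\mu_\star,\Sigma_\star)$ and $T\ge\bar d^{\,4}$, then*
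$$
\max_\Phi\ell_N-\frac1T\sum_{k=1}^T\mathbb E\,\ell_N(\phi_k)\le\frac{C_R\,\bar d^{\,2}}{T^{1/4}}.
$$

Appendix C contains the proof. Both bounds are uniform in $\alpha$ and hold even when a single sample carries almost all the weight. We have not optimized the exponents.

### 3.4 Discussion

The $\sqrt N$ regime of the SNR may require an impractically large $N$. Theorem 5 shows that, in its setting, global convergence of the objective does not depend on reaching that regime. A small gap in the objective is less informative when $\alpha=0$ and $N$ is large, because the curvature can then be of order $1/N$. Inequality (5) quantifies this effect at every $\mu$, and shows that tempering restores a curvature of order $\alpha$.

Theorems 3 and 4 reveal a further role for tempering. Weight degeneracy can create local maxima of the exact objective, and no choice of unbiased estimator can remove them. Under the growth condition of Corollary 1, raising either $N$ or $\alpha$ eliminates them from any given compact region.

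## 4 Conclusion

For log-concave posteriors, importance weighting preserves concavity in the mean. It also preserves the global optimality of stationary points under either symmetry or non-degeneracy of the weights. When both conditions fail, it can create spurious local maxima.

Two questions remain open. The posteriors in Theorem 3 have condition number exponential in $N$, and we do not know whether spurious maxima occur when the condition number is bounded by a universal constant. In addition, the threshold $N_0$ in Corollary 1 is not explicit and may be very large in high dimension. A version of Theorem 4 for approximate stationary points could lead to annealing schedules for $\alpha$ that maintain (7) and have global rates without symmetry.

## Appendix A Deferred proofs for Section 3.1

### A.1 Proof of Lemma 1

Let $G_i$ be i.i.d. standard Gumbel variables independent of the $z_i$, and set $Y_i=\Lambda_\phi(z_i)+G_i/\beta$. These variables are integrable by (A1). Given the $z_i$, the variable $\beta\max_iY_i$ is a standard Gumbel shifted by $\log\sum_iw_\phi(z_i)^\beta$. Hence
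$$
\ell_N(\phi)=\mathbb E\max_iY_i-(\gamma_E+\log N)/\beta.\tag{8}
$$
Moreover $\mathbb P(Y_1>y\mid z_1)=S_\beta(\Lambda_\phi(z_1)-y)$, so $\mathbb P(Y_1>y)=M(\phi,y)$. The variables $U_i=M(\phi,Y_i)$ are therefore i.i.d. uniform, and $\max_iY_i=y_\phi(\min_iU_i)$. The density of $\min_iU_i$ is $N(1-u)^{N-1}$. ∎

### A.2 Intermediary results

In this subsection $q=\mathcal N(0,I)$, $\Lambda=-V-\log q$ and $S$ is admissible. Let $\rho$ be the probability density proportional to $qS(\Lambda)$, and write $\theta,\kappa$ for $\theta(\Lambda),\kappa(\Lambda)$. Since $V$ is bounded below,
$$
qS(\Lambda)\le C(1+|z|^2)\,q.\tag{9}
$$
Let $c=\mathbb E_\rho(1-\theta)>0$, and let $\nu$ be the probability density $(1-\theta)\rho/c$. For a smooth $g$ such that $g$ and $\nabla g$ have polynomial growth, set
$$
\mathcal Q(g)=\mathbb V_\rho\big((1-\theta)g\big)-\mathbb E_\rho(\kappa g^2).
$$

**Lemma 2.** *Suppose that $V-\lambda|z|^2/2$ is convex for some $\lambda\ge0$. Then*
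$$
\mathcal Q(g)\le\mathbb E_\rho\Big[\frac{(1-\theta)^2}{1-\theta+\lambda\theta}|\nabla g|^2\Big],\tag{10}
$$
$$
\mathbb E_\rho\big[(1-\theta)(g-\mathbb E_\rho g)^2\big]\le\mathbb E_\rho|\nabla g|^2,\tag{11}
$$
$$
\mathcal Q(g)\le\frac c2\big(\mathbb E_\nu|\nabla g|^2+|\mathbb E_\nu\nabla g|^2\big).\tag{12}
$$

*Proof.* Mollifying $V$ preserves its lower bound and the convexity assumption. The three inequalities contain no derivative of $V$, and they pass to the limit by (9). We may thus assume that $V$ is smooth.

(i) *Proof of (10).* Differentiation gives
$$
-\nabla^2\log\rho=(1-\theta)I+\theta\nabla^2V+\kappa\nabla\Lambda\nabla\Lambda^\top,\qquad\nabla[(1-\theta)g]=(1-\theta)\nabla g+\kappa g\nabla\Lambda.
$$
Apply Lemma 5 to $(1-\theta)g$. With $X=\nabla\Lambda\cdot\nabla v$, the terms containing $\kappa$ are $2\kappa gX-\kappa X^2\le\kappa g^2$. Consequently
$$
\mathcal Q(g)\le\sup_{v\in C_c^\infty}\mathbb E_\rho\Big[2(1-\theta)\nabla g\cdot\nabla v-(1-\theta+\lambda\theta)|\nabla v|^2-\|\nabla^2v\|_F^2\Big].\tag{13}
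$$
Dropping the last term and maximizing pointwise over $\nabla v$ proves (10).

(ii) *Proof of (11).* We apply (10) to a different admissible function. Let $\tilde S(r)=\int_0^\infty S(r+s)e^{-s}ds$. It satisfies the growth condition, $\tilde S>S$ and $\tilde S'=\tilde S-S$. Thus $\tilde\theta=1-S/\tilde S\in(0,1)$.

By log-concavity of $S$, the ratio $S(r+s)/S(r)$ is nonincreasing in $r$. Hence $\tilde S/S$ is nonincreasing, and
$$
\tilde\kappa=(S/\tilde S)'=(S/\tilde S)(\theta-\tilde\theta)\in[0,1].
$$
So $\tilde S$ is admissible, and
$$
\tilde S\,(1-\tilde\theta)=S,\qquad\tilde S\,\big[(1-\tilde\theta)^2-\tilde\kappa\big]=S\,(1-\theta).
$$
Let $g_0=g-\mathbb E_\rho g$. By the first identity, $(1-\tilde\theta)g_0$ has mean zero under $\tilde\rho\propto q\tilde S(\Lambda)$. Inequality (10) for $\tilde S$, $g_0$ and $\lambda=0$ therefore reads
$$
\int qS(\Lambda)(1-\theta)g_0^2\le\int qS(\Lambda)|\nabla g|^2,
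$$
which is (11).

(iii) *Proof of (12).* Applying (11) to each $\partial_jv$ and summing gives
$$
\mathbb E_\rho\|\nabla^2v\|_F^2\ge c\,\mathbb E_\nu|\nabla v-\mathbb E_\rho\nabla v|^2\ge c\,\mathbb E_\nu|\nabla v-\mathbb E_\nu\nabla v|^2 .
$$
Split $\nabla g=\bar g+\gamma$ and $\nabla v=\bar v+\xi$ into their $\nu$-means and centered parts. The expectation in (13) is at most
$$
c\big(2\bar g\cdot\bar v-|\bar v|^2+2\mathbb E_\nu(\gamma\cdot\xi)-2\mathbb E_\nu|\xi|^2\big)\le c\big(|\bar g|^2+\tfrac12\mathbb E_\nu|\gamma|^2\big).
$$
This is the right-hand side of (12). ∎

### A.3 Proof of Proposition 1

The bound (9) holds locally uniformly in $(\phi,y)$, and $\theta,\kappa$ are bounded. We may therefore differentiate $M_S$ twice under the integral, and it is $C^2$. An affine change of variables preserves the weights and the convexity of $V$, and $y$ can be absorbed into $V$. We thus assume $\phi=(0,I)$ and $y=0$.

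The derivatives of $a_t=\log q_{\phi_t}$ at $t=0$ are
$$
\dot a=m\cdot z+\tfrac12z^\top Az-\tfrac12\operatorname{tr}A,\qquad\ddot a=-|m|^2-2m\cdot Az-\tfrac12|Az|^2.
$$
Set $g=\dot a+b$. The log-integrand $f_t=a_t+\log S(-V-a_t-tb)$ satisfies $\dot f=(1-\theta)g-b$ and $\ddot f=(1-\theta)\ddot a-\kappa g^2$. With $\zeta=\mathbb E_\nu z$, it follows that $1+\partial_yF=c$, $\nabla_\mu F=c\zeta$, and
$$
\frac{d^2}{dt^2}F(\phi_t,tb)\Big|_{t=0}=\mathbb V_\rho(\dot f)+\mathbb E_\rho\ddot f=\mathcal Q(g)+c\,\mathbb E_\nu\ddot a.\tag{14}
$$
Since $\nabla g=m+Az$, inequality (12) bounds this by
$$
c\Big(\tfrac12\mathbb E_\nu|m+Az|^2+\tfrac12|m+A\zeta|^2-|m|^2-2m\cdot A\zeta-\tfrac12\mathbb E_\nu|Az|^2\Big)=\frac c2|A\zeta|^2.
$$
This is (6). ∎

### A.4 Proof of Theorem 1

(i) *Concavity.* The function $(a,b)\mapsto a+\log S_\beta(b-a)$ is concave, and its partial derivatives $1-\theta$ and $\theta$ are positive. Substitute the concave functions $a=\log q_{(\mu,\Sigma)}(z)$ and $b=-V(z)-y$ of $(z,\mu,y)$. This shows that the integrand of $M$ is log-concave in $(z,\mu,y)$.

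By Lemma 4, $M$ is log-concave in $(\mu,y)$. The hypograph $\{M\ge u\}$ is then convex, so $\mu\mapsto y_\phi(u)$ is concave. We conclude by (4).

(ii) *Proof of (5).* Take a geodesic with $A=0$ and $|m|=1$. The function $y_u(t)=y_{\phi_t}(u)$ is $C^2$ by the implicit function theorem. Differentiate $\log M(\phi_t,y_u(t))=\log u$ twice. By (14) with $b=\dot y_u$, and by (10),
$$
\mathbb E_\rho(\theta)\,\ddot y_u=\mathcal Q(g)-\mathbb E_\rho(1-\theta)\le-\mathbb E_\rho\frac{\lambda\theta(1-\theta)}{1-\theta+\lambda\theta}\le-\lambda\,\mathbb E_\rho[\theta(1-\theta)].
$$
The substitution $u=M(\phi_t,y)$ now gives
$$
-\int_0^1\ddot y_u\,N(1-u)^{N-1}du\ge\lambda\iint N(1-M)^{N-1}q_{\phi_t}\,S_\beta'\,(1-\theta)\,dz\,dy,
$$
where $S_\beta'$ and $\theta$ are evaluated at $\Lambda_{\phi_t}(z)-y$.

Let $i^*$ be the index of the largest $Y_i$. The factor $N(1-M)^{N-1}q_{\phi_t}S'_\beta$ is the joint density of $(z_{i^*},Y_{i^*})$. The variables $E_i=e^{-G_i}$ are standard exponentials, and $E/(e^E-1)\le e^{-E/2}$. The double integral thus equals
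$$
1-\beta\,\mathbb E\frac{E_{i^*}}{e^{E_{i^*}}-1}\ge1-\beta\,\mathbb E\,e^{-\min_iE_i/2}=\alpha+\frac{\beta}{2N+1}.
$$
This holds at every $t$. Write the second differences of $y_u$ as integrals of $\ddot y_u\le0$, and apply Tonelli's theorem in (4). This gives (5). ∎

### A.5 Proof of Theorem 2

By (A2), $\ell_N$ and $M$ are even functions of $\mu-\mu_\star$. An even concave function is maximal at the origin, so Theorem 1 gives part 1.

Evenness also gives $\nabla_\mu M=0$ whenever $\mu=\mu_\star$. Along a geodesic with $\mu=\mu_\star$ and $m=0$, Proposition 1 then shows that $(t,y)\mapsto\log M(\phi_t,y)$ is concave. Hence each $t\mapsto y_{\phi_t}(u)$ is concave, and (4) gives part 2.

Let $(\mu,\Sigma)$ be stationary. By Theorem 1, $\mu$ maximizes $\ell_N(\cdot,\Sigma)$. The nonnegative function $\ell_N(\mu_\star,\cdot)-\ell_N(\mu,\cdot)$ therefore vanishes at $\Sigma$, and so does its gradient. Thus $\Sigma$ is stationary for $\ell_N(\mu_\star,\cdot)$, and maximizes it by part 2. For all $(\mu',\Sigma')$,
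$$
\ell_N(\mu',\Sigma')\le\ell_N(\mu_\star,\Sigma')\le\ell_N(\mu_\star,\Sigma)=\ell_N(\mu,\Sigma).\qquad∎
$$

## Appendix B Deferred proofs for Section 3.2

### B.1 Proof of Theorem 3

Recall that the Rényi divergence $D_\tau(\pi\|q)=\frac1{\tau-1}\log\int\pi^\tau q^{1-\tau}$ is nonnegative and nondecreasing in $\tau$. We use the following notation.

- If $\alpha>0$, set $\tau=\beta$, $a_N=1$ and $\Gamma(\phi)=-\frac\alpha\beta D_\tau(\pi\|q_\phi)$.
- If $\alpha=0$, set $\tau=2$, $a_N=N$ and $\Gamma(\phi)=-\frac12(e^{D_\tau(\pi\|q_\phi)}-1)$.

In both cases $\Gamma$ is a continuous, strictly decreasing function of $D_\tau$.

**Lemma 3.** *Let $K$ be a convex body and $u\in(0,1)$. Let $U$ be a strongly convex quadratic such that $\pi=e^{-U}\mathbf 1_K$ is a probability density. Define $\ell_N$ using*
$$
V_N=U+(1-u)^{-N}\operatorname{dist}(\cdot,K)^2 .
$$
*Let $\phi_N\to\phi$ in $\Phi$. Then:*

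1. *$\limsup a_N\ell_N(\phi_N)\le\Gamma(\phi)$.*
2. *If $q_\phi(K)<u$, then $a_N\ell_N(\phi_N)\to-\infty$.*
3. *If $q_\phi(K)>u$, then $\liminf a_N\ell_N(\phi)\ge\Gamma(\phi)$.*

*Proof.* (i) For each $k>0$, dominated convergence gives $\int e^{-kV_N}q_{\phi_N}^{1-k}\to\int\pi^kq_\phi^{1-k}$. When $\alpha>0$, part 1 follows from Jensen's inequality and the case $k=\beta$.

When $\alpha=0$, let $P_N=\int e^{-V_N}$, which is $1+O((1-u)^{N/2})$. The inequality $\log(1+t)\le t-t^2/2+t^3/3$ for $t>-1$ yields
$$
\ell_N(\phi_N)\le\log P_N-\frac{\mathbb V(w/P_N)}{2N}+\frac{\mathbb E(w/P_N-1)^3}{3N^2}.
$$
The cases $k=2,3$ finish the proof of part 1.

(ii) There is $\epsilon>0$ such that $q_{\phi_N}(\operatorname{dist}(\cdot,K)\ge\epsilon)\ge1-u+\epsilon$ for large $N$. Considering the event that all samples lie in this set gives
$$
\ell_N(\phi_N)\le\mathbb E\max_i\Lambda_{\phi_N}(z_i)\le CN-\epsilon^2\Big(\frac{1-u+\epsilon}{1-u}\Big)^N\longrightarrow-\infty .
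$$

(iii) The variables $X_i=w_\phi(z_i)^\beta\mathbf 1_K(z_i)$ do not depend on $N$, and they take values in $\{0\}\cup[c_0,C_0]$ with $c_0>0$. Let $\bar X$ be their average and $m_0=\mathbb EX_1$. We split the expectation (1) over three events.

On $\{\bar X=0\}$, the integrand is at least $N^{-1}\sum_i\Lambda_\phi(z_i)$. The contribution is at least $-C(1-u)^{-N}(1-q_\phi(K))^{N-1}$, which is exponentially small.

On $\{0<\bar X<m_0/2\}$, the integrand is at least $\beta^{-1}\log(c_0/N)$. This event has exponentially small probability by Hoeffding's inequality.

On $\{\bar X\ge m_0/2\}$, the integrand is at least $\beta^{-1}\log\bar X$. We use $\log(1+t)\ge t-t^2/2-C|t|^3$ for $t\ge-1/2$. Altogether,
$$
\beta\,\ell_N(\phi)\ge\log m_0-\frac{\mathbb V(X_1)}{2Nm_0^2}-O(N^{-3/2}).
$$
Here $m_0=\int\pi^\beta q_\phi^{1-\beta}$. When $\alpha=0$ we have $m_0=1$ and $\mathbb V(X_1)=e^{D_2}-1$. Part 3 follows. ∎

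*Proof of Theorem 3.* Write $z=(s,z')\in\mathbb R\times\mathbb R^n$. We apply Lemma 3 with
$$
K=\{|z'|_\infty\le1+s,\ s\le2kn\},\qquad U=\frac{s^2}{2\delta^2}+\frac{|z'|^2}2+\text{const}.
$$
The parameters are chosen in the order $u,k,n,\delta$. Each $V_N$ is strongly convex and has a Lipschitz gradient.

*Step 1: the limit $\delta\to0$.* Let $\pi'$ be $\mathcal N(0,I_n)$ conditioned on $[-1,1]^n$. Its density is at most $1$, and $D_\tau(\pi'\|\mathcal N(0,I_n))\le0.4n$. Let $\mathcal N(m,\sigma^2)$ be the law of $s$ under $q_\phi$. Let $q'$ be the conditional law of $z'$ given $s=0$, with covariance $\Sigma'$. Substituting $s=\delta t$ in the integral over the compact set $K$ shows that, locally uniformly in $\phi$,
$$
D_\tau(\pi\|q_\phi)=\log(1/\delta)+c_\tau+J(\phi)+o(1),\qquad J(\phi)=\log\sigma+\frac{m^2}{2\sigma^2}+D_\tau(\pi'\|q'),\tag{15}
$$
where $c_\tau$ is a constant. With $\tau'=\min(\tau,1/2)$, the bound $\pi'\le1$ gives
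$$
D_\tau(\pi'\|q')\ge-\frac{\log\int(q')^{1-\tau'}}{1-\tau'}=-\frac{\tau'}{2(1-\tau')}\log\det\Sigma'-C_\tau n.\tag{16}
$$

*Step 2: a barrier.* By (16) and Hadamard's inequality, there is $\epsilon>0$, depending only on $\tau$, such that $D_\tau(\pi'\|q')\ge3n$ whenever all diagonal entries of $\Sigma'$ are at most $\epsilon^2$. Choose $u<1$ such that every Gaussian variable lying in $[-3,3]$ with probability at least $2u-1$ has variance at most $\epsilon^2$. We claim that, for large $n$,
$$
\sigma=1/n\ \text{ and }\ q_\phi(K)\ge u\quad\Longrightarrow\quad J(\phi)\ge2n.\tag{17}
$$
If $|m|\ge1$, then $J\ge n^2/2-\log n$. If $|m|<1$, then $q_\phi(s>2)\le n^{-2}$, so that $q_\phi(|z'_j|\le3)\ge u-n^{-2}\ge2u-1$ for every $j$. The marginal variances of $z'$ are then at most $\epsilon^2$, and so are the conditional ones. Hence $J\ge3n-\log n$, which proves (17).

*Step 3: a stretched Gaussian.* Choose $k$ such that $\mathbb P(|\mathcal N(0,1)|\le k-1)>u$. Let $\phi_{\rm far}$ correspond to $\mathcal N(kn,n^2)\otimes\mathcal N(0,I_n)$. The body $K$ contains $\{n\le s\le2kn,\ |z'|_\infty\le n\}$. For large $n$ we therefore have
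$$
q_{\phi_{\rm far}}(K)>u,\qquad J(\phi_{\rm far})\le\log n+k^2/2+0.4n\le n .
$$
Fix such an $n\ge2$ for which (17) also holds.

*Step 4: a trap.* The closed set $\mathcal C=\{\sigma\ge1/n,\ q_\phi(K)\ge u,\ J\le n+1\}$ contains $\phi_{\rm far}$. It is compact in $\Phi$. Indeed, $q_\phi(K)\ge u$ bounds $|\mu|$ and $\Sigma$ from above, while (16) bounds $\det\Sigma=\sigma^2\det\Sigma'$ from below.

By (17), $\mathcal C\subset\{\sigma>1/n\}$. Choose an open set $\mathcal O\supset\mathcal C$ whose closure is compact and contained in $\{\sigma>1/n\}$. Each point of $\partial\mathcal O$ satisfies $q_\phi(K)<u$ or $J(\phi)>J(\phi_{\rm far})+1$.

*Step 5: a better point.* Fix $v>0$ such that $\mathcal N(0,vI_n)$ gives mass more than $u$ to $[-\frac12,\frac12]^n$. Let $\phi_{\rm near}$ correspond to $\mathcal N(0,\delta^2)\otimes\mathcal N(0,vI_n)$. For small $\delta$, we have $q_{\phi_{\rm near}}(K)>u$, and $\pi/q_{\phi_{\rm near}}$ is bounded uniformly in $\delta$. In contrast, (15) shows that $D_\tau(\pi\|q_\phi)\to\infty$ uniformly on $\overline{\mathcal O}$.

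We can thus fix $\delta$ so small that
$$
\sup\{\Gamma(\phi):\phi\in\partial\mathcal O,\ q_\phi(K)\ge u\}<\Gamma(\phi_{\rm far}),\qquad\max_{\overline{\mathcal O}}\Gamma<\Gamma(\phi_{\rm near}).
$$
By Lemma 3 and compactness, for all large $N$,
$$
\max_{\partial\mathcal O}\ell_N<\ell_N(\phi_{\rm far})\le\max_{\overline{\mathcal O}}\ell_N<\ell_N(\phi_{\rm near}).
$$
A maximizer of $\ell_N$ on $\overline{\mathcal O}$ therefore lies in $\mathcal O$. It is a local maximizer on $\Phi$ and is not a global one. ∎

### B.2 Proof of Theorem 4

(i) *A global upper bound.* Write $h=h_\phi$. Take any $\phi'\in\Phi$, and let $Y'$ be an independent variable built like $Y_1$ from $\phi'$. Denote the distribution functions of $Y_1$ and $Y'$ by $P_\phi$ and $P_{\phi'}$. By (8) and convexity of $t\mapsto t^N$,
$$
\begin{aligned}
\ell_N(\phi')-\ell_N(\phi)&=\int(P_\phi^N-P_{\phi'}^N)\,dy\le N\int P_\phi^{N-1}(P_\phi-P_{\phi'})\,dy\\
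&=N\big[\mathbb E\max(Y',Y_2,\dots,Y_N)-\mathbb E\max(Y_1,\dots,Y_N)\big].
\end{aligned}
$$
Apply the Gumbel-max identity to both maxima, and subtract $\beta^{-1}\mathbb E\log Z$ from each. This gives
$$
\ell_N(\phi')-\ell_N(\phi)\le M_h(\phi',0)-M_h(\phi,0).\tag{18}
$$

(ii) *Global optimality.* With $W=e^{\beta r}/(e^{\beta r}+Z)$, we have
$$
h=\frac N\beta\mathbb E[-\log(1-W)],\qquad h'=N\,\mathbb EW,\qquad h''=N\beta\,\mathbb E[W(1-W)].\tag{19}
$$
Thus $0<h'<\beta h$ and $0<h''<\beta h'$. Also, $h$ is smooth, and $h(r)\le C(1+r_+)$ because $\mathbb E|\log Z|<\infty$. If $h$ is log-concave, it is therefore admissible.

Let $F=\log M_h(\cdot,0)$. Since (18) is an equality at $\phi'=\phi$, the point $\phi$ is stationary for $F$. By Lemma 7, $F$ has compact superlevel sets. By Proposition 1, on each compact set its Riemannian Hessian is at most $C|\operatorname{grad}F|^2$ times the metric. Lemma 8 shows that $\phi$ maximizes $F$. By (18), it maximizes $\ell_N$.

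(iii) *Sufficiency of (7).* Put $t=e^{\beta r}/\mathbb EZ$ and $X=e^{\beta r}/Z$, so that $W=X/(1+X)$ and, by (7), $\mathbb EX^2\le2t^2$. Define
$$
\chi(s)=\log(1+s)-\frac s{1+s},\qquad m=\mathbb EW,\qquad a=\mathbb E\chi(X).
$$
Then $\mathbb E[-\log(1-W)]=m+a$ and $\mathbb E[W(1-W)]\le m(1-m)$. By (19), the inequality $hh''\le(h')^2$ holds as soon as
$$
a\le m^2/(1-m).\tag{20}
$$
Since $W$ is convex in $Z$, we have $m\ge t/(1+t)$. The right-hand side of (20) is thus at least $t^2/(1+t)$.

The function $s\mapsto\chi(\sqrt s)$ has derivative $\frac12(1+\sqrt s)^{-2}$, so it is increasing and concave. Comparing derivatives also gives $\chi(s)\le s^2/(2(1+s))$. Hence
$$
a\le\chi(\sqrt2\,t)\le\frac{t^2}{1+\sqrt2\,t}\le\frac{t^2}{1+t},
$$
which proves (20). ∎

### B.3 Proof of Corollary 1

Write $z_j=\mu+\Sigma^{1/2}\varepsilon_j$. On $\mathcal K$ we have $\Lambda_\phi(z_j)\ge-C(1+|\varepsilon_j|^2)$. The arithmetic-geometric mean inequality gives
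$$
\Big(\frac1n\sum_jw_\phi(z_j)^\beta\Big)^{-2}\le\prod_{j=1}^n\exp\Big(\frac{2C\beta}n(1+|\varepsilon_j|^2)\Big).
$$
By dominated convergence, $\mathcal R_n$ is finite and continuous in $(\phi,\beta)\in\mathcal K\times[0,1]$ wherever $\beta/n\le1/(8C)$.

Sample averages form a reverse martingale. By the conditional Jensen inequality, $\mathcal R_n$ is nonincreasing in $n$, and the inverse squared averages are uniformly integrable once one of them is integrable. The law of large numbers gives $\mathcal R_n\downarrow1$. By Dini's theorem this convergence is uniform on $\mathcal K\times[0,1]$, so (7) holds for $N\ge N_0$.

Finally, $\mathcal R_{N-1}\le\mathcal R_1$, and $\mathcal R_1\to1$ uniformly on $\mathcal K$ as $\beta\to0$. So (7) also holds for $\alpha\ge\alpha_0$. Theorem 4 applies in both cases. ∎

## Appendix C Deferred proofs for Section 3.3

We prove Theorem 5. Here $C$ denotes constants that depend only on $R$.

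(i) *Moments of the estimator.* Let $B=d+\max_i|\varepsilon_i|^2$. A union bound on chi-square tails gives $\mathbb EB^j\le C\bar d^{\,j}$ for $j\le4$. By (A3), the range $\Omega$ of the $N$ log-weights is at most $CB$ on $\mathcal D$.

The derivative of $\psi(W)$ with respect to $\operatorname{logit}W$ is $W/\beta-W(1-W)\in[0,W/\beta]$. Also, $|\operatorname{logit}W_i-\operatorname{logit}(1/N)|\le\beta\Omega$. Hence $|c_i|\le\Omega\max(W_i,1/N)$ and $\sum_i|c_i|\le2\Omega$. It follows that
$$
\mathbb E|g_k|^2\le C\bar d^{\,3},\qquad\mathbb E\|H_k\|_F^2\le C\bar d^{\,4}.\tag{21}
$$

(ii) *The mean.* The projection $\Pi$ acts separately on the two components. For $|\mu|\le R\sqrt d$,
$$
|\mu_{k+1}-\mu|^2\le|\mu_k-\mu|^2-2\eta\,g_k\cdot(\mu-\mu_k)+\eta^2|g_k|^2.
$$
Sum over $k$, and use unbiasedness, (21) and Theorem 1:
$$
\frac1T\sum_k\mathbb E\big[\ell_N(\mu,\Sigma_k)-\ell_N(\mu_k,\Sigma_k)\big]\le\frac{Cd}{\eta T}+C\eta\bar d^{\,3}\le\frac{C\bar d^{\,3}}{\sqrt T}.\tag{22}
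$$
This holds whether or not $\Sigma_k$ is updated, and it proves part 1.

(iii) *The covariance.* Write $\Sigma_\star=\Sigma_k^{1/2}e^{A_k}\Sigma_k^{1/2}$, so that $\|A_k\|_{\rm op}\le2\log R$. Along $\Sigma(t)=\Sigma_k^{1/2}e^{tA_k}\Sigma_k^{1/2}$, set
$$
f_k(t)=\ell_N(\mu_k,\Sigma(t)),\qquad f_k^\star(t)=\ell_N(\mu_\star,\Sigma(t)).
$$
Unbiasedness gives $f_k'(0)=\mathbb E[\operatorname{tr}(H_kA_k)\mid\phi_k]$. By Lemma 6,
$$
\|A_{k+1}\|_F^2\le\|A_k\|_F^2-2\eta\operatorname{tr}(H_kA_k)+C\sqrt d\,\eta^2\|H_k\|_F^2.
$$
Summing over $k$ and using (21),
$$
\frac1T\sum_k\mathbb Ef_k'(0)\le\frac{C\bar d^{\,3}}{\sqrt T}.\tag{23}
$$

(iv) *Combining the two.* We do not know that $f_k$ is concave, so we compare it with $f_k^\star$. Represent the samples at time $t$ as $\mu_k+\Sigma_k^{1/2}e^{tA_k/2}\varepsilon_i$. By (A3), the derivative in $t$ of each log-weight is $CB$-Lipschitz on $[-1,1]$. The integrand of (1) is a convex function of the log-weights, with gradient $(W_i)_i$. Therefore, for $s\in(0,1]$,
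$$
f_k(-s)\ge f_k(0)-sf_k'(0)-C\bar ds^2.
$$
On the other hand, parts 1 and 2 of Theorem 2 give
$$
f_k(-s)\le f_k^\star(-s)\le f_k^\star(0)-s\big(f_k^\star(1)-f_k^\star(0)\big).
$$
Let $\Delta_k=f_k^\star(0)-f_k(0)$. Since $f_k^\star(1)=\max_\Phi\ell_N$, these two inequalities yield
$$
\max_\Phi\ell_N-\ell_N(\phi_k)\le f_k'(0)+(1+1/s)\Delta_k+C\bar ds.
$$
Average over $k$, and apply (23) and (22) with $\mu=\mu_\star$. The choice $s=\bar d\,T^{-1/4}\le1$ proves part 2. ∎

## Appendix D Technical results

The first three lemmas are known results.

**Lemma 4** (Prékopa, 1973). *If $f(a,z)$ is log-concave, then so is $a\mapsto\int f(a,z)\,dz$.*

**Lemma 5** (see Cordero-Erausquin et al., 2004). *Let $\rho$ be a smooth, positive, log-concave probability density on $\mathbb R^d$, and let $f\in L^2(\rho)$ be smooth. Then*
$$
\mathbb V_\rho(f)=\sup_{v\in C_c^\infty}\mathbb E_\rho\big[2\nabla f\cdot\nabla v-\|\nabla^2v\|_F^2+\nabla v^\top(\nabla^2\log\rho)\nabla v\big].
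$$

Indeed, let $Lv=\Delta v+\nabla\log\rho\cdot\nabla v$. By integration by parts and Bochner's formula, the expectation equals $\mathbb E_\rho[-2fLv-(Lv)^2]$. The functions $Lv$, $v\in C_c^\infty$, are dense in the mean-zero subspace of $L^2(\rho)$.

**Lemma 6** (trigonometric distance bound of Zhang and Sra, 2016, applied to $\mathcal S$). *The manifold $\mathcal S$ is a Hadamard manifold with sectional curvatures in $[-1,0]$. Consequently,*
$$
\operatorname{dist}\big(\Sigma^{1/2}e^H\Sigma^{1/2},\Sigma^{1/2}e^A\Sigma^{1/2}\big)^2\le\|A\|_F^2-2\operatorname{tr}(HA)+(1+\|A\|_F)\|H\|_F^2,
$$
*and the projection onto the geodesically convex set $\{R^{-1}I\preceq\Sigma\preceq RI\}$ is nonexpansive.*

**Lemma 7.** *As $\phi$ leaves every compact subset of $\Phi$, we have $\mathbb E\,w_\phi^\tau\to0$ for $\tau\in(0,1)$, $\ell_N(\phi)\to-\infty$, and $M_S(\phi,0)\to0$ for admissible $S$.*

*Proof.* Along a subsequence, either $|\mu|+\lambda_{\max}(\Sigma)\to\infty$ or $\lambda_{\min}(\Sigma)\to0$. Fix a ball $B$. In the first case let $E=B$. In the second case let $E$ be $B$ minus a slab whose width tends to $0$ and whose $q_\phi$-mass tends to $1$. In both cases $q_\phi(E)\to0$ and $\limsup\int_{E^c}e^{-V}\le\int_{B^c}e^{-V}$. By Hölder's inequality,
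$$
\mathbb E\,w_\phi^\tau\le\Big(\int e^{-V}\Big)^\tau q_\phi(E)^{1-\tau}+\Big(\int_{E^c}e^{-V}\Big)^\tau .
$$
Letting $B$ grow proves the first claim. The second follows from $\ell_N\le\mathbb E\max_i\Lambda_\phi(z_i)\le2\log(N\,\mathbb Ew_\phi^{1/2})$. For the third, admissibility implies $S(-\infty)=0$, so that $S(r)\le\epsilon+C_\epsilon e^{r/2}$ for every $\epsilon>0$. ∎

**Lemma 8.** *Let $F$ be a $C^2$ function on a connected Riemannian manifold, with compact superlevel sets. Suppose that on each compact set $\operatorname{Hess}F(\xi,\xi)\le C|\operatorname{grad}F|^2|\xi|^2$ for some $C$. Then every stationary point of $F$ is a global maximizer.*

*Proof.* Join a stationary point $\phi_0$ to a global maximizer $\phi_1$ by a smooth path $\gamma_0(s)$, $s\in[0,1]$. Let $\gamma_t$ be its image under the gradient ascent flow. The endpoints stay fixed, and all the paths lie in one compact superlevel set. Let $\omega$ be the oscillation of $F$ on that set, so that
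$$
\int_0^\infty|\operatorname{grad}F(\gamma_t(s))|^2dt\le\omega\qquad\text{for every }s.\tag{24}
$$
The vector $\xi=\partial_s\gamma_t$ satisfies $\partial_t|\xi|^2=2\operatorname{Hess}F(\xi,\xi)\le2C|\operatorname{grad}F|^2|\xi|^2$. By Grönwall's lemma and (24), $|\xi|\le C'$ uniformly in $(s,t)$. Hence, for every $t$,
$$
\big(F(\phi_1)-F(\phi_0)\big)^2\le C'^2\int_0^1|\operatorname{grad}F(\gamma_t(s))|^2ds .
$$
By (24) the right-hand side is integrable over $t\in[0,\infty)$, so the left-hand side is zero. ∎

## References

Bobkov, S. G. (2011). On Milman's ellipsoids and M-position of convex bodies. *Contemporary Mathematics* 545.

Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.

Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR* 14.

Chérief-Abdellatif, B.-E., Douc, R., Doucet, A. and Marival, H. (2025). On the asymptotics of importance weighted variational inference. arXiv:2501.08477.

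Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis* 214.

Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. *Annals of Probability* 51. arXiv:2111.05110.

Daudel, K., Benton, J., Shi, Y. and Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. *JMLR* 24.

Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference. arXiv:2410.12035.

Daudel, K., Tran, M.-N. and Zhang, C. (2026). Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412.

Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.

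Hazan, T. and Jaakkola, T. (2012). On the partition function and random maximum a-posteriori perturbations. *ICML*.

Jiang, P., Matsubara, T. and Tran, M.-N. (2026). Bures-Wasserstein importance-weighted evidence lower bound: exposition and applications. arXiv:2602.04272.

Kim, K., Oh, J., Wu, K., Ma, Y.-A. and Gardner, J. R. (2023). On the convergence of black-box variational inference. *NeurIPS*.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.

Liévin, V., Dittadi, A., Christensen, A. and Winther, O. (2020). Optimal variance control of the score function gradient estimator for importance weighted bounds. *NeurIPS*. arXiv:2008.01998.

Margossian, C. C. and Saul, L. K. (2025). Generalized guarantees for variational inference in the presence of even and elliptical symmetry. Preprint.

Mnih, A. and Rezende, D. J. (2016). Variational inference for Monte Carlo objectives. *ICML*.

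Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Rainforth, T., Kosiorek, A. R., Le, T. A., Maddison, C. J., Igl, M., Wood, F. and Teh, Y. W. (2018). Tighter variational bounds are not necessarily better. *ICML*.

Surendran, S., Godichon-Baggioni, A. and Le Corff, S. (2025). Theoretical convergence guarantees for variational autoencoders. *AISTATS*. arXiv:2410.16750.

Titsias, M. and Lázaro-Gredilla, M. (2014). Doubly stochastic variational Bayes for non-conjugate inference. *ICML*.

Tucker, G., Lawson, D., Gu, S. and Maddison, C. J. (2019). Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*.

Zhang, H. and Sra, S. (2016). First-order methods for geodesically convex optimization. *COLT*.
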